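# Limits to Instability in Liquid Democracy with Preferences over Gurus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In liquid democracy, a voter may pass her vote to a neighbor in a social network, who may pass it on in turn. The voter who finally casts it is her guru. We consider the game of Escoffier, Gilbert and Pass-Lanneau, in which each of $n$ voters strictly ranks her possible gurus. They showed that equilibria may not exist, that their existence is NP-hard to decide, and that best responses may cycle. We ask how far these results can be strengthened.

We prove that, for every network and every preference profile, some delegation function makes at least $n/5$ voters simultaneously Nash-stable. No guarantee above $\lceil 2n/3\rceil$ is possible, and this is the exact guarantee for complete networks. We also prove that every instance has at most $e^{\pi^2n/6}<5.19^n$ equilibrium assignments of gurus. This yields a randomized $5.19^n\,\mathrm{poly}(n)$-time algorithm for the existence problem, which is optimal up to the base under the randomized Exponential Time Hypothesis. Lastly, best responses in a fixed order can leave all but two voters unstable forever. Yet, starting without delegations, a well-chosen sequence of at most $n$ best responses always makes $n/9$ voters stable. The guarantees $n/5$ and $n/9$ are existential: we do not obtain them in polynomial time.

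## 1 Introduction

*Liquid Democracy* (LD) lets each member of an electorate vote, abstain, or entrust her vote to a neighbor in a Social Network (SN). Delegations are transitive, so a vote may travel far before it reaches the *guru* who casts it. A voter thus chooses a neighbor, while what she cares about is decided further along the chain.

Escoffier, Gilbert and Pass-Lanneau [EGP19] modeled this situation as a game in which each voter ranks the possible gurus. They proved that trees are the only connected SNs on which an equilibrium exists for all preferences. They also proved that deciding existence is NP-complete, and that best responses need not converge.

**Aim of this paper.** A single dissatisfied voter is enough to rule out an equilibrium. For a large electorate, it matters whether such voters can be kept to a fraction of the population or must be nearly all of it. The theorem on trees says little here. It stabilizes any induced forest if everyone else abstains, but induced forests of dense networks can be tiny. Moreover, a voter who adopts a guru makes that guru available to all her neighbors, and may unsettle them all. One could therefore expect instances in which every delegation function leaves a $1-o(1)$ fraction of the voters unstable.

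A similar question arises for computation. There are up to $(n+1)^n$ delegation functions, and in a general SN the set of gurus does not determine who represents whom. One could therefore expect a superexponential lower bound. We show that neither strengthening is possible.

**Our results.** Our main result is a lottery over delegation functions under which *each* voter is stable with probability more than $1/5$, whatever the SN and the rankings of gurus. The same construction shows that some induced subnetwork with $\Omega(n/\log n)$ voters has an exact equilibrium. Secondly, we bound the number of equilibrium assignments of gurus by $5.19^n$. We obtain a single-exponential randomized algorithm for all the existence and optimization problems of [EGP19]. Lastly, we show that non-convergence, unlike non-existence, can be made to affect all but two voters. Choosing which voters respond, and in which order, restores a constant fraction of stable voters.

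## 2 Related Work

*When do delegations have an equilibrium?* Bloembergen et al. [BGL19] studied delegation games in which voters seek an accurate vote. The model of [EGP19] allows arbitrary rankings of gurus and is the closest to our work. For complete SNs, its authors also proved existence under single-peaked, symmetrical and distance-based preferences [EGP20]. Other delegation games involve voting power [ZG21] or give a role to delegation cycles [BCG+26]. We restrict neither the network nor the rankings.

*What can be guaranteed without an equilibrium?* Noel et al. [NSV21] obtain welfare guarantees for mixed approximate equilibria of an LD game with cardinal utilities. We keep pure strategies and exact best responses, but require them from only part of the electorate. Exempting a fraction of the players is a known relaxation in general games [BPR16], and removing players to restore stability has been studied in network bargaining [AHS16]. We know of no earlier constant-fraction guarantee for the game of [EGP19] on arbitrary networks, and of no earlier single-exponential algorithm.

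*Where do the techniques come from?* Our fractional solution is a damped relative of fractional kernels [AH98] and fractional stable paths [HW08]. Damping along delegations appears in viscous democracy [BBCV11], although for us it is only a proof device. We round with exponential clocks, as Buchbinder et al. [BNS13] do for multiway cut, and the resulting clusters resemble those of Miller et al. [MPX13]. Our counting proof follows the scheme of Paturi et al. [PPZ97]: a procedure run in random order produces each solution with a probability bounded through Jensen's inequality. Single-exponential bounds of a similar flavor are known for stable matchings [KOW18, PP21].

In both arguments, we attach the randomness to the *gurus*. All the neighbors who share a guru then count as a single option, which removes the dependence on degrees.

## 3 Notations and Settings

### 3.1 Delegation functions and stable voters

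An *instance* consists of voters $\mathcal N=\{1,\dots,n\}$, an SN in which $i$ has a set of neighbors $\mathtt{Nb}(i)$, and a strict order $\succ_i$ on $\mathcal N\cup\{0\}$ for each $i$. Our examples use undirected SNs, as in [EGP19]. Our theorems also hold for directed SNs, where $\mathtt{Nb}(i)$ is the set of voters to whom $i$ may delegate.

A *delegation function* $d$ assigns to $i$ an action $d(i)\in\mathtt{Nb}(i)\cup\{i,0\}$, where $i$ means voting and $0$ means abstaining. The guru $\mathtt{gu}(i,d)$ is the voting voter reached by following $d$ from $i$. It is $0$ if this walk ends in an abstention or a circuit. We call the map $i\mapsto\mathtt{gu}(i,d)$ the *outcome* of $d$.

Voter $i$ is *stable* in $d$ if $\mathtt{gu}(i,d)$ is her favorite element of
$$\{0,i\}\cup\{\mathtt{gu}(j,d):j\in\mathtt{Nb}(i)\}.$$
An *equilibrium* is a delegation function in which every voter is stable. Stability depends only on the outcome.

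Voter $i$ is an *abstainer* if $0\succ_i i$, and $\mathcal A$ is the set of abstainers. Her *default action* is to abstain if $i\in\mathcal A$ and to vote otherwise. Her *acceptable gurus* form the set $\mathtt{Acc}(i)=\{j\in\mathcal N:j\succ_i i,\ j\succ_i 0\}$. We write $\mathtt{maxa}=\max_i|\mathtt{Acc}(i)|$.

**Example 1 ($k$-cycle).** Take $k\ge3$ non-abstainers, indexed modulo $k$, with $i+1\in\mathtt{Nb}(i)$ and $\mathtt{Acc}(i)=\{i+1\}$. If $i+1$ votes, the best option of $i$ is to have her as guru. Otherwise it is to vote. Hence *if $i$ is stable, exactly one of $i$ and $i+1$ votes*. For odd $k$, some voter is always unstable. The case $k=3$ is the example of [EGP19].

To treat abstainers and non-abstainers together, we give each voter a list of *labels*
$$L_i=(\mathtt{Acc}(i)\setminus\mathcal A)\cup\{i\},$$
ordered by $\succ_i$, so that $i$ comes last. Voter $i$ *has label* $g\ne i$ in $d$ if $\mathtt{gu}(i,d)=g\in L_i$. She has label $i$ if $\mathtt{gu}(i,d)$ is what her default action would give her. Otherwise she has no label.

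**Observation 1.** *Suppose that no abstainer votes in $d$. Then $i$ is stable iff she has a label $g$ and no neighbor of $i$ has a guru $h\in L_i$ with $h\succ_i g$.*

*Proof.* Voter $i$ prefers a non-abstainer $h$ to the result of her default action iff $h\in L_i\setminus\{i\}$. So she has a label iff she gains neither by voting nor by abstaining. In that case, the gurus she would gain by adopting are those that precede her label in $L_i$. ∎

### 3.2 Problems investigated

Our first question is how many voters can be stable in the same delegation function. We also ask how large a set $S\subseteq\mathcal N$ can be if the *instance induced by $S$* is to have an equilibrium. This instance is obtained by deleting the other voters from the SN and from all rankings.

We then consider the five problems on equilibria of [EGP19]. Problem **EX** asks whether an equilibrium exists, and **MEMB** whether a given voter is a guru in some equilibrium. Problems **MINDIS**, **MINMAXVP** and **MINABST** ask for an equilibrium minimizing, respectively, the sum of the ranks that voters give to their gurus, the largest number of voters represented by one guru, and the number of voters with guru $0$. All these criteria depend only on the outcome.

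Lastly, in a *Best Response Dynamics* (BRD), voters receive a token one at a time. The holder switches to an action giving her the best guru she can obtain, and keeps her action if she cannot improve. In a *permutation dynamics*, the token follows a fixed cyclic order.

### 3.3 Summary of results and outline

Table 1 lists our bounds. Section 4 deals with stable voters, Section 5 with counting and computing equilibria, and Section 6 with dynamics.

| Quantity | On every instance | On some instances |
|---|---|---|
| Maximum number of stable voters | $\ge n/5$ | $\le\lceil 2n/3\rceil$ |
| The same, for complete SNs | $\ge\lceil 2n/3\rceil$ | $\le\lceil 2n/3\rceil$ |
| Largest induced instance with an equilibrium | $\ge n/(2e\log_2(2\,\mathtt{maxa}+2))$ | $\le(n+1)/2$ |
| Number of equilibrium outcomes | $<5.19^n$ | $\Omega(1.55^n)$ |
| Stable voters in a BRD from the default actions | $\ge n/9$ after well-chosen moves | $\le2$ forever, for some permutation |

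*Table 1: Overview of the bounds.*

## 4 Existence of Many Stable Voters

### 4.1 Complete social networks

In a complete SN, the options of a voter depend only on who votes. This allows a greedy argument, which shows that disjoint 3-cycles are the worst case.

**Proposition 1.** *If the SN is complete, a delegation function with at least $\lceil 2n/3\rceil$ stable voters can be found in polynomial time. For every $n$, some instance with a complete SN allows no more.*

*Proof.* For the second claim, form $\lfloor n/3\rfloor$ disjoint 3-cycles as in Example 1. Each contains an unstable voter.

For the first claim, call a vertex set $K$ of a loopless digraph *absorbing* if every vertex outside $K$ has an out-neighbor in $K$. Call a member of $K$ *bad* if it has an out-neighbor in $K$. We show by induction that a digraph on $p$ vertices has an absorbing set with at most $p/3$ bad members.

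Given a vertex $v$, we may delete $v$ and its in-neighbors, solve the remaining digraph, and add $v$ to the solution. The result is absorbing, and $v$ is the only possible new bad member. This proves the inductive step if $v$ has at least two in-neighbors. It also does so if every out-neighbor of $v$ is an in-neighbor of $v$, since $v$ is then not bad.

If there is no vertex of either kind, all in-degrees are at most 1 and all out-degrees are at least 1. The digraph is then a disjoint union of circuits, each of length at least 3. Taking the vertices in odd positions of each circuit gives an absorbing set with at most one bad member per circuit.

Apply this to the digraph on $\mathcal N\setminus\mathcal A$ with an arc $(i,j)$ whenever $j\in\mathtt{Acc}(i)$. Let the members of $K$ vote, and let every other voter choose her favorite in $K\cup\{0\}$. Only bad members are unstable. ∎

### 4.2 Arbitrary social networks

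In a general SN, voters who delegate also create options for their neighbors, and the greedy argument fails. A constant fraction can nevertheless be guaranteed.

**Theorem 1.** *For every instance, there is a probability distribution over delegation functions under which each voter is stable with probability more than $1/5$. In particular, some delegation function has at least $n/5$ stable voters.*

We first build a fractional assignment of labels, and then round it. Let $Z$ be the set of families $z=(z_i)_{i\in\mathcal N}$ in which $z_i$ is a probability distribution on $L_i$. We set $z_i(g)=0$ for $g\notin L_i$.

**Lemma 1.** *For each $i$ and each $g\in L_i\setminus\{i\}$, let $c_{i,g}:Z\to[0,\infty)$ be continuous. There is $z\in Z$ such that, for every $i$:*

*(a) $z_i(g)\le c_{i,g}(z)$ for all $g\in L_i\setminus\{i\}$;*

*(b) if $z_i(g)>0$, then $z_i(h)=c_{i,h}(z)$ for all $h\in L_i$ with $h\succ_i g$.*

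*Proof.* Given $z$, let each voter $i$ distribute one unit of mass down her list. Each label $g\neq i$ receives the minimum of $c_{i,g}(z)$ and the mass still available. The last label $i$ receives what is left. This defines a continuous map from the compact convex set $Z$ to itself, which has a fixed point by Brouwer's theorem. Property (a) is immediate. For (b), a label $h$ that receives less than $c_{i,h}(z)$ leaves nothing for later labels. ∎

**Damped weights.** Let $m_i(g)=\max_{j\in\mathtt{Nb}(i)}z_j(g)$, with $\max\emptyset=0$. For the rest of this section, fix $z$ given by Lemma 1 with $c_{i,g}=m_i(g)/2$.

If $z_i(g)>0$ and $g\ne i$, fix a neighbor $p_g(i)$ attaining $m_i(g)$. By (a), the weight of $g$ at least doubles from $i$ to $p_g(i)$. Weights are at most 1, so iterating $p_g$ must stop, and it can only stop at $g$. We obtain the *chain* of $(i,g)$, a path $i=v_0,v_1,\dots,v_k=g$ with
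$$2^rz_i(g)\le z_{v_r}(g)\le1\qquad(0\le r\le k).\tag{1}$$
The chain of $(i,i)$ consists of $i$ alone.

**Clocks.** Draw independent exponential variables $E_g$ of mean 1, one for each $g\in\mathcal N$. Label $g$ *reaches* voter $i$ at time
$$t_i(g)=E_g/z_i(g),$$
which is infinite if $z_i(g)=0$. Let $\ell(i)$ be the label that reaches $i$ first. It is almost surely unique.

By (b), a label that $i$ prefers to one of positive weight cannot reach a neighbor much earlier than it reaches $i$:
$$z_i(g)>0,\quad h\in L_i,\quad h\succ_i g,\quad j\in\mathtt{Nb}(i)\quad\Longrightarrow\quad t_i(h)\le2\,t_j(h).\tag{2}$$
Thus one condition on $t_i(h)$ controls all the neighbors of $i$.

We call an inequality $E_h>x$, with $x\ge0$, a *requirement* of *cost* $x$. For instance, $t_v(h)>a$ is a requirement of cost $a\,z_v(h)$. The next two lemmas hold for any $z\in Z$.

**Lemma 2.** *A finite set of requirements of total cost $X$ is satisfied with probability at least $e^{-X}$.*

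*Proof.* Let $x_h$ be the largest cost of a requirement on $E_h$, or $0$ if there is none. By independence, the probability is $\prod_he^{-x_h}\ge e^{-X}$. ∎

**Lemma 3.** *Fix a voter $i$ and numbers $T>0$ and $b\ge1$. Write $s_g=\sum_{h\succ_i g}z_i(h)$. Suppose that pairwise disjoint events $B_g$ are given, one for each $g$ with $z_i(g)>0$. Suppose that $B_g$ consists of the condition $\tau:=t_i(g)\le T$ together with requirements on clocks other than $E_g$, whose costs are affine functions of $\tau$ and sum to at most*
$$(b-z_i(g))\,\tau+s_g\,(2T-\tau).$$
*Then*
$$\Pr\Big[\bigcup_gB_g\Big]\ \ge\ e^{-T}\,\frac{1-e^{-(b-1/2)T}}{b-1/2}.$$

*Proof.* The time $t_i(g)$ has density $z_i(g)e^{-z_i(g)\tau}$. Conditioning on it and applying Lemma 2 gives
$$\sum_g\Pr[B_g]\ \ge\ \int_0^Te^{-b\tau}\sum_gz_i(g)\,e^{-s_g(2T-\tau)}\,d\tau.$$
The intervals $[s_g,s_g+z_i(g))$ partition $[0,1)$. So for $a\ge0$, monotonicity and convexity give
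$$\sum_gz_i(g)e^{-as_g}\ge\int_0^1e^{-as}\,ds\ge e^{-a/2}.$$
Taking $a=2T-\tau$ leaves $e^{-T}\int_0^Te^{-(b-1/2)\tau}d\tau$, which is the claimed bound. ∎

*Proof of Theorem 1.* Fix $T>0$. Call $i$ *active* if $t_i(\ell(i))\le T$ and every voter $v$ on the chain of $(i,\ell(i))$ has $\ell(v)=\ell(i)$. Define $d$ as follows:

- an active voter with $\ell(i)\ne i$ delegates to $p_{\ell(i)}(i)$;
- an active voter with $\ell(i)=i$ takes her default action;
- every other voter abstains.

No abstainer votes. A suffix of a chain is a chain, and times decrease along it by (1). So all voters on the chain of an active voter are active. It follows that an active voter $i$ has label $\ell(i)$ in $d$. It also follows that any voter $j$ with a guru $h\ne0$ satisfies $t_j(h)\le T$.

Fix $i$ and a label $g$ with $z_i(g)>0$, and let $v_0,\dots,v_k$ be the chain of $(i,g)$. Let $B_g$ be the event that $\tau=t_i(g)\le T$ and:

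1. $t_i(h)>2T$ for all $h\in L_i$ with $h\succ_i g$;
2. $t_i(h)>\tau$ for all $h\in L_i$ with $g\succ_i h$;
3. $t_{v_r}(h)>2^{-r}\tau$ for all $h\ne g$ and $1\le r\le k$.

Suppose that $B_g$ holds. By (1), we have $t_{v_r}(g)\le2^{-r}\tau$, so $\ell(v_r)=g$ for all $0\le r\le k$. Hence $i$ is active with label $g$, and the events $B_g$ are disjoint. If a neighbor $j$ had a guru $h\in L_i$ with $h\succ_i g$, then (2) would give $t_i(h)\le2t_j(h)\le2T$, contradicting condition 1. By Observation 1, voter $i$ is stable.

The three conditions have total cost at most
$$2Ts_g+(1-s_g-z_i(g))\tau+\sum_{r\ge1}2^{-r}\tau=(2-z_i(g))\tau+s_g(2T-\tau).$$
Lemma 3 applies with $b=2$. For $T=\ln2$, it shows that $i$ is stable with probability at least $(1-2^{-3/2})/3>0.215$. The last claim follows by linearity of expectation. ∎

Since the bound holds voter by voter, it also holds for weighted electorates. For any nonnegative weights, some delegation function stabilizes a fifth of the total weight.

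### 4.3 Exact equilibria in subnetworks

In Theorem 1, a stable voter may reach her guru through unstable ones. We can exclude this at a logarithmic cost.

**Theorem 2.** *Every instance has a set $S$ of at least $n/(2e\log_2(2\,\mathtt{maxa}+2))$ voters such that the instance induced by $S$ has an equilibrium.*

*Proof.* Use the construction above with $T=1/(2\log_2(2\,\mathtt{maxa}+2))$. Call $v$ *clean* if $t_v(\ell(v))\le T$ and $t_v(h)>2T$ for all $h\ne\ell(v)$. Let $S$ be the set of voters $i$ such that everyone on the chain of $(i,\ell(i))$ is clean.

If $i\in S$, then $\ell(i)$ reaches every voter of this chain by time $T$. As they are clean, it is their first label. So the members of $S$ are active and their chains lie in $S$. The restriction of $d$ to $S$ is therefore a delegation function of the induced instance, with the same gurus. By (2) and cleanliness, no member $i$ of $S$ has a neighbor whose guru precedes $\ell(i)$ in $L_i$. This restriction is thus an equilibrium.

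Fix $i$ and $g$ with $x=z_i(g)>0$. By (1), the chain of $(i,g)$ has length $k\le\log_2(1/x)$. Suppose that $t_i(g)\le T$, and that $t_{v_r}(h)>2T$ for all $h\ne g$ and $0\le r\le k$. Then $\ell(i)=g$ and $i\in S$.

The first condition has probability $1-e^{-Tx}\ge Tx\,e^{-2Tx}$. The others are independent of it and cost at most $2T(1-x+k)$. Summing over $g$ and using Jensen's inequality, we get
$$\Pr[i\in S]\ \ge\ T\sum_{g:\,z_i(g)>0}z_i(g)\,e^{-2T(1+\log_2(1/z_i(g)))}\ \ge\ T\,e^{-2T(1+H)},$$
where $H$ is the entropy of $z_i$ in bits. Since $H\le\log_2(\mathtt{maxa}+1)$, this is at least $T/e$. Hence $\mathbb E|S|\ge nT/e$. ∎

One cannot always keep much more than half of the voters. Take a complete SN with an odd number $n$ of non-abstainers, whose acceptability relation is a regular tournament. An equilibrium of a nonempty induced instance has exactly one guru, whom all its other voters accept. So it has at most $(n+1)/2$ voters.

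## 5 Algorithms on Arbitrary Social Networks

### 5.1 The number of equilibrium outcomes

Many equilibria may differ only in the routes that votes take, so we count outcomes.

**Theorem 3.** *Every instance has at most $e^{\pi^2n/6}<5.19^n$ equilibrium outcomes.*

*Proof.* Consider the following random procedure. Draw independent uniform variables $U_g\in[0,1]$, and process the labels $g\in\mathcal N$ by increasing $U_g$.

- Label $g$ is first offered to voter $g$.
- Whenever a voter $j$ accepts $g$, it is offered to every voter $i$ such that $j\in\mathtt{Nb}(i)$ and $g\in L_i$, unless $i$ has already been offered $g$.
- A voter refuses $g$ if she has already accepted a label, or has already been offered one that she prefers to $g$. Otherwise she tosses an independent coin and accepts with probability $U_g$.

Fix an equilibrium $d$. No abstainer votes in $d$, and every voter $i$ has a label $\lambda(i)$. The map $\lambda$ and the outcome of $d$ determine each other. We show that, with probability at least $e^{-\pi^2n/6}$, every voter $i$ accepts $\lambda(i)$. These events are disjoint for distinct outcomes, so the theorem follows.

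Let
$$O_i=\{i\}\cup\big(L_i\cap\{\lambda(j):j\in\mathtt{Nb}(i)\}\big).$$
If $\lambda(i)\ne i$, then $i$ delegates to a neighbor with the same label. So $\lambda(i)\in O_i$ in all cases. Every element of $O_i\setminus\{i\}$ is a non-abstainer, hence the guru of a neighbor. By Observation 1, $\lambda(i)$ is the best element of $O_i$.

Fix $U$, and consider the run in which each voter $i$ accepts an offer exactly when it is $\lambda(i)$. If $\lambda(g)\ne g$, nobody has label $g$, and $g$ is offered only to voter $g$. If $\lambda(g)=g$, the label spreads backward along the delegations of $d$ to all the voters who have it. In this run, $i$ is therefore offered exactly the labels of $O_i$. As $\lambda(i)$ is the best of them, she is never forced to refuse it, so the run respects the rules.

Voter $i$ tosses a coin for $h\in O_i$ exactly when $U_h<U_{h'}$ for all $h'\in O_i$ with $h'\succ_i h$. Let $R_i$ be the set of such labels other than $\lambda(i)$. Given $U$, the run has probability
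$$Q=\prod_{i\in\mathcal N}\Big(U_{\lambda(i)}\prod_{h\in R_i}(1-U_h)\Big).$$
We have $\mathbb E[\ln U_{\lambda(i)}]=-1$. If $h$ has rank $k\ge2$ in $O_i$, then
$$\mathbb E\big[\mathbf 1_{h\in R_i}\ln(1-U_h)\big]=\int_0^1(1-u)^{k-1}\ln(1-u)\,du=-\frac1{k^2}.$$
Thus $\mathbb E[\ln Q]\ge-n\sum_{k\ge1}k^{-2}=-\pi^2n/6$. Jensen's inequality gives $\mathbb E[Q]\ge e^{-\pi^2n/6}$. ∎

In a complete SN, an equilibrium outcome is determined by its set of gurus, which is a kernel of the acceptability digraph [EGP19, Proposition 1]. Kernels are maximal independent sets, and a graph on $n$ vertices has at most $3^{n/3}<1.45^n$ of those [MM65]. Paths already exceed this number.

**Proposition 2.** *For even $n$, there are instances on a path with $\Omega\big((1+\sqrt2)^{n/2}\big)=\Omega(1.55^n)$ equilibrium outcomes.*

*Proof.* Place non-abstainers $1,\dots,n$ on a path from left to right, each accepting all the others. An even voter prefers everyone on her left to everyone on her right. An odd voter has the opposite preference.

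Cut the path into intervals of even sizes, each at least 4. In each interval, choose a guru other than the two endpoints, and let the other voters delegate toward her. An inner voter sees only her own guru among those of her neighbors. A right endpoint is even, has her guru on her left, and can only see another guru on her right. Left endpoints are symmetric. We thus obtain an equilibrium, and distinct choices give distinct outcomes.

An interval of size $2k$ offers $2k-2$ choices of guru. So the number of these outcomes is the coefficient of $x^{n/2}$ in
$$\frac1{1-\sum_{k\ge2}(2k-2)x^k}=\frac{(1-x)^2}{1-2x-x^2}.$$
The dominant pole is the simple pole $\sqrt2-1$, which gives the claim. ∎

### 5.2 Solving the existence and optimization problems

**Corollary 1.** *On arbitrary SNs, **EX**, **MEMB**, **MINDIS**, **MINMAXVP** and **MINABST** can be solved in time $5.19^n\,\mathrm{poly}(n)$ and polynomial space by a randomized algorithm with error probability at most $1/3$.*

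*Proof.* Implement each coin of the procedure by comparing $U_g$ with a fresh uniform variable. A run then depends only on the relative order of $n+n^2$ independent uniform variables. It can be simulated in polynomial time from a random permutation.

If every voter accepts a label, let each voter delegate to the neighbor from whom she received it, or take her default action if it is her own. Test whether this is an equilibrium. When the accepted labels are $\lambda$, this function has the same outcome as $d$, so it passes the test.

Perform $\lceil3n\cdot5.19^n\rceil$ runs and keep the best equilibrium found for the criterion at hand. The probability that some equilibrium outcome never appears is at most $5.19^ne^{-3n}<1/3$. ∎

The matching lower bound comes from [EGP19, Theorem 2]. The reduction given there turns a 3-SAT formula with $p$ variables and $q$ clauses into an instance with $2p+3q$ voters, which has an equilibrium iff the formula is satisfiable. (Its restriction on occurrences serves only to bound the degree.) By the sparsification lemma [IPZ01], the randomized Exponential Time Hypothesis excludes randomized $2^{o(p+q)}$-time algorithms for 3-SAT. It therefore excludes time $2^{o(n)}$ for **EX**, and only the base in Corollary 1 can be improved.

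## 6 Stable Voters along Delegation Dynamics

### 6.1 A dynamics with at most two stable voters

It is shown in [EGP19] that a permutation dynamics can cycle although an equilibrium exists. In fact, it can keep almost everyone unstable.

**Proposition 3.** *For every even $n\ge4$, there is an instance with an equilibrium and a permutation BRD, starting with everyone voting, in which at most two voters are stable at every step. The SN can be a cycle or a complete graph.*

*Proof.* Take the $n$-cycle of Example 1. It has an equilibrium in which even voters vote and each odd voter $i$ delegates to $i+1$. Pass the token in the order $1,\dots,n$ repeatedly. Let $x_i=1$ if $i$ votes, and $x_i=0$ otherwise. A best response of $i$ sets $x_i$ to $1-x_{i+1}$.

Define $y_1=\dots=y_n=1$ and $y_{t+n}=1-y_{t+1}$ for $t\ge1$. After step $t$, the vector $x$ is a cyclic rotation of $(y_{t+1},\dots,y_{t+n})$. After its first $n$ terms, the sequence $y$ alternates between blocks of $n-1$ zeros and blocks of $n-1$ ones. A window of $n$ terms therefore contains at most one change of value, and at most two when read cyclically. By Example 1, a stable voter $i$ has $x_i\ne x_{i+1}$. ∎

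### 6.2 Choosing the order of best responses

Theorem 1 may force non-abstainers to abstain. The next result avoids this, since it uses only moves that voters want to make.

**Theorem 4.** *Consider any instance, and start with every voter taking her default action. There is a sequence of best responses, with each voter moving at most once, after which at least $n/9$ voters are stable. At that point, every voter either takes her default action or has an acceptable guru.*

*Proof.* **Weights.** Apply Lemma 1 with $c_{i,g}=1$ if $g\in\mathtt{Nb}(i)$, and $c_{i,g}=m_i(g)/2$ otherwise. Define the times $t_i(g)$ and the first labels $\ell(i)$ from this new $z$.

Chains now stop one step before the guru. If $z_i(g)>0$ and $g\ne i$, the doubling argument gives a path $i=v_0,\dots,v_k$ that avoids $g$, satisfies (1), and has $g\in\mathtt{Nb}(v_k)$.

Suppose that $z_v(g)>0$ and that $h\in L_v$ satisfies $h\succ_v g$. Then (b) gives $c_{v,h}(z)=z_v(h)<1$. So $h\notin\mathtt{Nb}(v)$, and (2) still holds.

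**The sequence.** Let $T=1/3$. Examine each voter $i$ with $\ell(i)\ne i$ at time $t_i(\ell(i))$, provided this time is at most $T$, breaking ties by index. Give her the token if nobody delegates to her and $\ell(i)$ is the best guru available to her. She then delegates to a neighbor with that guru, which is a best response. Otherwise skip her.

A move changes only the guru of the voter who moves. So a voter $j$ who has moved keeps the acceptable guru $\ell(j)$, which proves the last claim. Moreover, if $j$ has a guru $h\notin\{0,j\}$ at time $t$, then $t_j(h)\le t$. This has two consequences at any time $t$.

- **(F1)** If some voter $j$ delegates to a voter $v$ who has not moved, then $E_v\le t$. Indeed, $j$ has guru $v$, and $E_v\le t_j(v)$.
- **(F2)** If $z_v(g)>0$ and a neighbor $j$ of $v$ has a guru $h\in L_v$ with $h\succ_v g$, then $t_v(h)\le2t$. Indeed, $j\ne h$ because $h\notin\mathtt{Nb}(v)$, so $t_j(h)\le t$ and (2) applies.

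**Stability.** Fix $i$ and $g\ne i$ with $z_i(g)>0$, and let $v_0,\dots,v_k$ be the chain. Let $B_g$ be the event that $\tau=t_i(g)\le T$ and:

1. $t_i(h)>2T$ for the labels $h\succ_i g$ of $L_i$, and $t_i(h)>\tau$ for its labels with $g\succ_i h$;
2. $E_{v_r}>2^{-r}\tau$ for $0\le r\le k$;
3. $t_{v_r}(h)>2^{1-r}\tau$ for all $h\ne g$ and $1\le r\le k$;
4. $t_g(h)>2^{-k}\tau$ for all $h\ne g$.

Suppose that $B_g$ holds. Then $\ell(v_r)=g$ for all $r$. The voters $v_k,\dots,v_0$ are examined in this order, with $v_r$ examined by time $2^{-r}\tau$. By condition 4, the non-abstainer $g$ still votes when $v_k$ is examined.

We argue by downward induction on $r$ that $v_r$ adopts guru $g$. When she is examined, a neighbor has guru $g$: this is $g$ herself if $r=k$, and $v_{r+1}$ otherwise. Nobody delegates to $v_r$, by (F1) and condition 2. No better guru is available to her, by (F2) and condition 1 or 3. So she receives the token and adopts $g$.

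In particular, $i$ has guru $g$ at time $T$. She is stable by condition 1, (F2) and Observation 1. The total cost of the four conditions is at most
$$2Ts_g+(1-s_g-z_i(g))\tau+\tau+3\tau\sum_{r=1}^k2^{-r}+2^{-k}\tau\ \le\ (5-z_i(g))\tau+s_g(2T-\tau).$$

If $z_i(i)>0$, let $B_i$ be the event that $t_i(i)\le T$ and $t_i(h)>2T$ for all $h\ne i$. In this event, $\ell(i)=i$, so $i$ keeps her default action, and she is stable by (F2). The cost is $2Ts_i$, which obeys the same bound.

The events are disjoint, since $B_g$ implies $\ell(i)=g$. By Lemma 3 with $b=5$, voter $i$ is stable at the end with probability at least
$$\tfrac29\,e^{-1/3}\,(1-e^{-3/2})>0.123>\tfrac19.$$
Some realization of the clocks therefore gives at least $n/9$ stable voters. ∎

Theorem 4 is not a convergence result, as later moves may unsettle these voters again.

## 7 Conclusion and Future Works

When voters care only about who their guru is, no network and no profile can force almost all of them to be unstable. Nor can they create superexponentially many equilibrium outcomes. A poor order of best responses, on the other hand, can keep all but two voters unstable forever.

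Our bounds give the order of growth of the guaranteed number of stable voters and of the logarithm of the maximum number of outcomes, but not the constants. The best fraction of stable voters lies between $1/5$ and $2/3$, and we do not know whether any network is worse than disjoint 3-cycles. The best base in Theorem 3 lies between $1.55$ and $5.19$. Two further questions remain. Is the logarithm in Theorem 2 necessary? Can a constant fraction of the voters be stabilized in polynomial time? Our rounding is efficient, but the weights come from Brouwer's theorem.

## References

[AH98] R. Aharoni and R. Holzman. Fractional kernels in digraphs. *J. Combin. Theory Ser. B* 73, 1998.

[AHS16] S. Ahmadian, H. Hosseinzadeh and L. Sanità. Stabilizing network bargaining games by blocking players. *IPCO*, 2016.

[BBCV11] P. Boldi, F. Bonchi, C. Castillo and S. Vigna. Viscous democracy for social networks. *Commun. ACM* 54(6), 2011.

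[BCG+26] M. Brill, R. Colley, A.-M. George, G. Lisowski, G. Papasotiropoulos and U. Schmidt-Kraepelin. Cycles in liquid democracy: a game-theoretic justification. arXiv:2607.12610, 2026.

[BGL19] D. Bloembergen, D. Grossi and M. Lackner. On rational delegations in liquid democracy. *AAAI*, 2019.

[BNS13] N. Buchbinder, J. Naor and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.

[BPR16] Y. Babichenko, C. Papadimitriou and A. Rubinstein. Can almost everybody be almost happy? *ITCS*, 2016.

[EGP19] B. Escoffier, H. Gilbert and A. Pass-Lanneau. The convergence of iterative delegations in liquid democracy in a social network. arXiv:1904.05775, 2019.

[EGP20] B. Escoffier, H. Gilbert and A. Pass-Lanneau. Iterative delegations in liquid democracy with restricted preferences. *AAAI*, 2020. arXiv:1809.04362.

[HW08] P. Haxell and G. Wilfong. A fractional model of the border gateway protocol (BGP). *SODA*, 2008.

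[IPZ01] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[KOW18] A. Karlin, S. Oveis Gharan and R. Weber. A simply exponential upper bound on the maximum number of stable matchings. *STOC*, 2018.

[MM65] J. W. Moon and L. Moser. On cliques in graphs. *Israel J. Math.* 3, 1965.

[MPX13] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[NSV21] J. Noel, M. Suzuki and A. Vetta. Pirates in Wonderland: liquid democracy has bicriteria guarantees. arXiv:2105.05142, 2021.

[PP21] C. Palmer and D. Pálvölgyi. At most $3.55^n$ stable matchings. *FOCS*, 2021.

[PPZ97] R. Paturi, P. Pudlák and F. Zane. Satisfiability coding lemma. *FOCS*, 1997.

[ZG21] Y. Zhang and D. Grossi. Power in liquid democracy. *AAAI*, 2021.
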